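# REMED: Order-Optimal Geometric Median Estimation from EDEN's Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

EDEN compresses each of $n$ vectors to $b$ bits per coordinate and estimates their mean with a normalized error of order $1/(n(4^b-1))$. Robust federated learning often replaces the mean with the geometric median. We ask how accurately the same messages determine that median.

Unbiasedness does not settle this question. The median of the decoded vectors has an excess cost that does not vanish as $n$ grows, and no reweighting of them decays faster than $1/\sqrt n$ in the worst case.

We give a receiver, REMED, whose normalized excess cost in high dimension is $O(1/(n(2^b-1)))$ for every input and every $b>0$. We also prove a matching lower bound for all one-round protocols with $n\ge3$. Thus EDEN's encoder, although designed for the mean, is optimal for the median up to an absolute constant.

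## 1. Introduction

In Distributed Mean Estimation (DME), a receiver estimates the average of $n$ vectors from one compressed message per sender (Suresh et al., 2017). EDEN (Vargaftik et al., 2022) rotates each vector randomly, quantizes its coordinates deterministically, and scales the result. The estimates are independent and unbiased, so the squared error of their average decays as $1/n$.

A single outlier can move the average arbitrarily far. A standard replacement is the geometric median, which minimizes the average distance to the vectors. Pillutla et al. (2022) approximate it using several rounds of weighted averaging, following Weiszfeld (1937). Vargaftik et al. name approximate geometric medians as a future direction. To our knowledge, the accuracy attainable from one $b$-bit-per-coordinate message per sender has not been studied.

Existing methods that combine compression with robustness apply a robust rule to decoded vectors. They reduce compression noise over many rounds by compressing differences (Zhu & Ling, 2021; Gorbunov et al., 2023). This is unavailable when a sender participates only once.

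Another line of work exploits similarity between vectors when estimating the mean (Suresh et al., 2022; Vardhan & Mazumdar, 2026). Two earlier ideas are particularly close to our receiver. Mayekar et al. (2021) quantize the receiver's side information using the sender's randomness, obtaining a variance linear in the distance between the two vectors. Rangan & Goyal (2001) recursively refine an estimate of a single signal and obtain a squared error of order $1/n^2$.

We show that, in high dimension and for $n\ge3$, the optimal worst-case normalized excess cost is
$$\Theta\left(\min\left\{1,\frac1{n(2^b-1)}\right\}\right).$$
It is attained by the **RE**-encoding **MED**ian (REMED), which leaves EDEN's rotation and quantized bits unchanged. The main observation is that re-encoding a guess near the median gives each sender a variance proportional to its distance from the median. Weiszfeld's inverse-distance weights then serve two purposes: they locate the median, and they act as inverse-variance weights.

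## 2. REMED

### 2.1. Preliminaries

Sender $c\in\{1,\dots,n\}$ holds a nonzero $x_c\in\mathbb R^d$. Let
$$F(y)=\frac1n\sum_c\|y-x_c\|,\qquad F^*=\min_yF(y).$$
The *Normalized Excess Cost* of an estimate $\hat y$ is
$$\mathit{NEC}\triangleq\frac{\mathbb E[F(\hat y)]-F^*}{F(0)}.$$
With squared distances in $F$, this ratio is exactly the $\mathit{NMSE}$ of DME.

In a *protocol with budget $b$*, all parties may share randomness. Each sender transmits its norm and one of at most $2^{bd+o(d)}$ messages, determined by its vector and the randomness. As is done for EDEN's scale, we ignore the rounding of this single scalar.

Let $B$ be the $\lceil 2n/3\rceil$-th smallest norm. Then $B\le3F(0)$. Every geometric median has norm at most $4B$, because $F(y)-F(0)\ge(\|y\|-4B)/3$ whenever $\|y\|>4B$. Throughout, $C$ denotes an absolute constant whose value may change.

### 2.2. REMED's Overview

#### 2.2.1. Senders

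For $b\ge1$, let $m=d$ and let $Q$ be the $2^{\lfloor b\rfloor}$-value Lloyd–Max quantizer for $\mathcal N(0,1)$. For $b<1$, let $m=\lfloor bd\rfloor$ and use the two-value quantizer. This is EDEN with sparsification after the rotation.

Let $P_c$ consist of the first $m$ rows of a uniformly random orthogonal matrix, drawn independently for each sender and known to the receiver. With $u_c=x_c/\|x_c\|$, sender $c$ transmits $Q(\sqrt dP_cu_c)$ and $\|x_c\|$. The norm replaces EDEN's scale.

#### 2.2.2. Receiver

**Re-encoding.** For a unit vector $u$, define
$$\mathcal E_c(u)=\frac{\sqrt d}{m\eta}P_c^TQ(\sqrt dP_cu),\qquad \eta=\mathbb E[\zeta Q(\zeta)],$$
where $\zeta$ is a coordinate of $\sqrt dP_cu$. This is EDEN with a deterministic scale, as used for one bit by Ben-Basat et al. (2026).

The message reveals $\mathcal E_c(u_c)$, and the receiver can evaluate $\mathcal E_c$ on any unit vector of its own. Given a *guess* $y\ne0$, it forms
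$$\hat x_c(y)=\|x_c\|\big(\mathcal E_c(u_c)-\mathcal E_c(u')+u'\big),\qquad u'=y/\|y\|.$$
We write $\hat x_c(0)=\|x_c\|\mathcal E_c(u_c)$ for the ordinary decoding.

Set $\Delta=C_0/(2^b-1)$, with $C_0$ from Lemma 2.1, and $\tau=\Delta/n$. If $\tau>1/2$, the receiver outputs $0$. Otherwise it takes the following two steps.

**Planning.** Let $\kappa=\tau^2/(8n)$. Form a symmetric $n\times n$ matrix $G$ with diagonal $1+n\kappa$ and
$$G_{cc'}=\langle\mathcal E_c(u_c),\mathcal E_{c'}(u_{c'})\rangle+\xi_{cc'}\qquad(c<c'),$$
where the $\xi_{cc'}$ are independent and uniform on $[-\kappa,\kappa]$. If $G$ is not positive semidefinite, output $0$.

Otherwise, rescale column $c$ of $G^{1/2}$ to length $\|x_c\|$. Compute a geometric median of these $n$ points by a fixed rule, and let $r_c$ be its distance from point $c$. Relabel the senders so that $r_1\le\dots\le r_n$.

**Aggregation.** Define
$$\lambda=9\Delta B,\qquad w_c=\frac1{\max\{r_c,\lambda/c\}},\qquad W_c=\sum_{i\le c}w_i.$$
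Starting from $y_0=0$, compute
$$y_c=y_{c-1}+\frac{w_c}{W_c}\big(\hat x_c(p_c)-y_{c-1}\big),\qquad 
p_c=\begin{cases}y_{c-1}&r_c\le5B,\\0&r_c>5B.\end{cases}$$
The output $\hat y$ is the projection of $y_n$ onto the ball $\{\|y\|\le4B\}$.

Beyond ordinary decoding, this requires two rotations and one quantization per sender, $O(n^2)$ inner products, and a computation in $\mathbb R^n$.

### 2.3. The Re-encoding Error

Two nearby vectors are quantized differently only where a threshold separates their coordinates. Hence most of their quantization noise cancels. Appendix A proves the following.

**Lemma 2.1.** *There is an absolute $C_0\ge1$ such that, for $d\ge12$, $bd\ge1$ and every fixed $y$:*

1. $\mathbb E[\hat x_c(y)]=x_c$.
2. $\mathbb E\|\hat x_c(y)-x_c\|^2\le\Delta\|x_c\|\,\|x_c-y\|$.
3. $\mathbb E\|\hat x_c(0)-x_c\|^2\le\Delta^2\|x_c\|^2$.
4. $\|\operatorname{Cov}\mathcal E_c(u_c)\|_{op}\le C(1+\Delta)/d$.

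### 2.4. REMED's NEC

Call $x_1',\dots,x_n'\in\mathbb R^d$ an *accurate model* if $\|x_c'\|=\|x_c\|$ and $\|x'_c-x_c\|\le\tau\|x_c\|$ for all $c$. The main estimate, proved in Appendix B, does not need a large dimension.

**Lemma 2.2.** *Let $d\ge12$, $bd\ge1$ and $\tau\le1/2$. Suppose the $r_c$ are the distances from the points of a fixed accurate model to one of its geometric medians. Then the aggregation step satisfies*
$$\mathbb E[F(\hat y)]-F^*\le439\,\Delta B/n.$$

To see the reason, take unit vectors, $w_c=1/r_c$, and guesses at the median. The weighted estimate has variance at most $\Delta\sum_cw_c^2r_c/W_n^2=\Delta/W_n$, while the curvature of $F$ is at most $W_n/n$. Their product is $\Delta/n$ for every configuration. The ordering and the cap $w_c\le c/\lambda$ make the actual guesses accurate enough for this calculation.

Appendix C shows that the planning step supplies an accurate model that is almost independent of the rotations. This gives our upper bound.

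**Theorem 2.3.** *For all $n\ge1$, $b>0$, $d\ge Cn^{12}2^{6b}$ and all inputs, REMED satisfies*
$$\mathbb E[F(\hat y)]-F^*\le CB\min\left\{1,\frac1{n(2^b-1)}\right\}.$$
*In particular, $\mathit{NEC}\le C\min\{1,1/(n(2^b-1))\}$.*

The first bound is unaffected when a third of the senders hold arbitrarily large vectors. The condition on $d$ is crude and comes from the planning step.

## 3. Optimality

The next result allows arbitrary encoders, randomness shared among senders, and any receiver. Its proof is in Appendix D.

**Theorem 3.1.** *Fix $n\ge3$ and $b>0$. Suppose that, for infinitely many $d$, a protocol with budget $b$ has $\mathit{NEC}\le\varepsilon$ on all inputs. Then*
$$\varepsilon\ge\frac1C\min\left\{1,\frac1{n(2^b-1)}\right\}.$$

The hard inputs form a Gaussian cluster of radius $\sigma$. The guarantee forces the messages, together with the cluster's center, to determine the vectors with average squared error $O(n\varepsilon\sigma)$. A sender cannot infer $\sigma$ from its own vector, so one message must serve every radius. Each halving of $\sigma$ between $1$ and $n\varepsilon$ costs about one more bit per coordinate. This is related to coding for decoders with degraded side information (Heegard & Berger, 1985).

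**Corollary 3.2.** *For $n\ge3$ and $d\to\infty$, the optimal worst-case $\mathit{NEC}$ is within absolute constant factors of $\min\{1,1/(n(2^b-1))\}$.*

## 4. Receivers That Only Reweight

Running Weiszfeld's algorithm on the decoded vectors, filtering them, or selecting one of them produces a point in their span. Appendix E shows that no such rule matches REMED.

**Proposition 4.1.** *Fix $n$ and an integer $b\ge1$, and let $d\to\infty$.*

1. *Any receiver whose output lies in the span of the $\hat x_c(0)$ has worst-case $\mathit{NEC}\ge2^{-b}/\sqrt{n+1}-o(1)$.*
2. *If $n\ge18$ is divisible by three, a geometric median of the $\hat x_c(0)$ has worst-case $\mathit{NEC}\ge2^{-b}/72-o(1)$.*

## 5. Conclusions

In high dimension, EDEN's messages determine the geometric median as accurately as any messages of the same length, up to a constant factor. The $1/n$ decay of DME survives, but at high budgets each added bit halves the optimal excess cost instead of quartering it.

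Our results are theoretical, assume uniform rotations, and do not optimize constants. The optimal error for $d$ comparable to $n$, and the extension to Hadamard rotations, remain open here.

## References

- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy, Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.
- Gorbunov, Horváth, Richtárik, Gidel. Variance reduction is an antidote to Byzantines. *ICLR*, 2023.
- Gray, Neuhoff. Quantization. *IEEE Trans. Inf. Theory*, 1998.
- Guo, Shamai, Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Heegard, Berger. Rate distortion when side information may be absent. *IEEE Trans. Inf. Theory*, 1985.
- Impagliazzo, Lei, Pitassi, Sorrell. Reproducibility in learning. *STOC*, 2022.
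- Mayekar, Suresh, Tyagi. Wyner–Ziv estimators: Efficient distributed mean estimation with side-information. *AISTATS*, 2021.
- Pillutla, Kakade, Harchaoui. Robust aggregation for federated learning. *IEEE Trans. Signal Process.*, 2022.
- Rangan, Goyal. Recursive consistent estimation with bounded noise. *IEEE Trans. Inf. Theory*, 2001.
- Suresh, Yu, Kumar, McMahan. Distributed mean estimation with limited communication. *ICML*, 2017.
- Suresh, Sun, Ro, Yu. Correlated quantization for distributed mean estimation and optimization. *ICML*, 2022.
- Vardhan, Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950, 2026.
- Vargaftik, Ben Basat, Portnoy, Mendelson, Ben-Itzhak, Mitzenmacher. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. *ICML*, 2022.
- Weiszfeld. Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tôhoku Math. J.*, 1937.
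- Zhu, Ling. BROADCAST: Reducing both stochastic and compression noise to robustify communication-efficient federated learning. arXiv preprint, 2021.

## A. The Re-encoding Error

Let $z\sim\mathcal N(0,1)$ have density $\varphi$. Put $e(t)=Q(t)-t$ and $D=\mathbb E[e(z)^2]$. We use standard facts about the Gaussian Lloyd–Max quantizer with $N\ge2$ values (Gray & Neuhoff, 1998). It is odd and nondecreasing, maps each interval to its center of mass, and satisfies $N^{-2}\le D\le\min\{1-2/\pi,\,CN^{-2}\}$.

### A.1. A scalar estimate

**Lemma A.1.** *If $z,z'$ are jointly Gaussian standard normals with correlation $\cos\theta$, where $\theta\in[0,\pi]$, then*
$$\mathbb E(e(z)-e(z'))^2\le16\,\theta\sqrt D.$$

*Proof.* We use the rotation argument of Maurey and Pisier. Write $z=\rho\cos\alpha$ and $z'=\rho\cos(\alpha+\theta)$, with $\alpha$ uniform and $\rho$ an independent Rayleigh variable. If $\rho>|t|$, the sinusoid crosses level $t$ twice per period, and if $\rho<|t|$ it never does. Hence
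$$\mathbb P(t\text{ lies between }z\text{ and }z')\le\frac\theta\pi e^{-t^2/2}\le\theta\varphi(t).$$
Let $g=e|e|$, and let $|dg|$ be its total variation measure. Since $(s-t)^2\le2\big|s|s|-t|t|\big|$ for all reals,
$$\mathbb E(e(z)-e(z'))^2\le2\,\mathbb E|g(z)-g(z')|\le2\theta\int\varphi\,|dg|.$$

Inside each quantization interval, $g'=-2|e|$. The interiors therefore contribute $2\mathbb E|e(z)|$ to the integral. The jump at a threshold $t$ has size at most $e(t-)^2+e(t+)^2$. On an interval $[s,t]$, integration by parts gives
$$\varphi(s)e(s+)^2+\varphi(t)e(t-)^2=-[g\varphi]_s^t=\int_s^t\big(2|e(a)|+a\,g(a)\big)\varphi(a)\,da,$$
where infinite endpoints contribute zero. Summing over the intervals,
$$\int\varphi\,|dg|\le4\mathbb E|e(z)|+\mathbb E[|z|e(z)^2]\le\sqrt D\,\big(4+\|z\|_4\|e(z)\|_4\big).$$
Since $Q(z)$ is a conditional expectation of $z$, we have $\|e(z)\|_4\le2\|z\|_4$. The last factor is thus at most $4+2\sqrt3<8$. ∎

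### A.2. Proof of Lemma 2.1

We omit the sender index. Let $u,u'$ be unit vectors at angle $\theta$, let $a$ be a row of $P$, and put $\zeta=\sqrt d\langle a,u\rangle$ and $\zeta'=\sqrt d\langle a,u'\rangle$.

By symmetry, $\mathbb E[aQ(\zeta)]=\eta u/\sqrt d$. Hence $\nu(u)=\mathcal E(u)-u$ has mean zero. For $y\ne0$ and $u'=y/\|y\|$, we have $\hat x(y)-x=\|x\|(\nu(u)-\nu(u'))$. This proves part 1.

Two orthogonal coordinates of $\sqrt d\,a$ have joint density
$$\frac{d-2}{2\pi d}\left(1-\frac{\|t\|^2}d\right)_+^{(d-4)/2}.$$
Its ratio to the standard Gaussian density is largest at $\|t\|^2=4$, where it is at most $\exp(8/d)\le2$. Thus the expectation of any nonnegative function of $(\zeta,\zeta')$ is at most twice its Gaussian counterpart. In particular,
$$\eta=1+\mathbb E[\zeta e(\zeta)]\ge1-\sqrt{2D}\ge1/7.$$

**The case $b\ge1$.** The rows are orthonormal, $\mathbb E[Q(\zeta)\zeta']=\eta\cos\theta$, and $1-2\eta\ge-\eta^2$. Therefore
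$$\begin{aligned}\eta^2\,\mathbb E\|\nu(u)-\nu(u')\|^2&=\mathbb E(Q(\zeta)-Q(\zeta'))^2-\eta^2\|u-u'\|^2\\&\le\mathbb E(e(\zeta)-e(\zeta'))^2\le32\,\theta\sqrt D.\end{aligned}$$
The same calculation gives $\eta^2\,\mathbb E\|\nu(u)\|^2\le\mathbb E[e(\zeta)^2]\le2D$. Here $\sqrt D\le C/(2^b-1)$.

**The case $b<1$.** The signs of $\zeta,\zeta'$ differ with probability $\theta/\pi$, and $\mathbb E|\zeta|\ge\sqrt{2/\pi}$. Hence
$$\mathbb E\|\nu(u)-\nu(u')\|^2\le\frac{2\theta d}m,\qquad \mathbb E\|\nu(u)\|^2\le\frac{\pi d}{2m}.$$
Here $d/m\le2/b\le2/(2^b-1)$.

In both cases, a large enough $C_0$ gives
$$\mathbb E\|\nu(u)-\nu(u')\|^2\le\Delta\theta/\pi,\qquad \mathbb E\|\nu(u)\|^2\le\min\{\Delta,\Delta^2\}.$$
Since $\theta\le\frac\pi2\|u-u'\|\le\pi\|x-y\|/\|x\|$, parts 2 and 3 follow.

For part 4, the law of $\nu(u)$ is invariant under orthogonal maps fixing $u$. Its covariance therefore has eigenvector $u$, and a single eigenvalue on $u^\perp$ that is at most $\Delta/(d-1)$. Along $u$,
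$$\langle\mathcal E(u),u\rangle=\frac1{m\eta}\sum_{i\le m}\zeta_iQ(\zeta_i).$$
The function $tQ(t)$ is nondecreasing in $|t|$, while $|\zeta_j|$ is stochastically decreasing in $|\zeta_i|$ for $j\ne i$. Distinct summands thus have nonpositive covariance. Since $\mathbb E[\zeta^2Q(\zeta)^2]\le6$, the variance is at most $C/m\le C(1+\Delta)/d$. ∎

## B. The Aggregation Step

We prove Lemma 2.2. By scaling, assume $B=1$, so $\lambda=9\Delta\le5n$. Let $F'$ be the model's cost function and $y'$ its chosen median. The model has the same norms as the input, so $\|y'\|\le4$. Write $W=W_n$.

**The weights.** For $i\le c$, we have $w_i\ge(i/c)w_c$. Together with $\lambda w_c\le c$, this gives
$$W_{c-1}\ge\frac{c-1}2w_c\ge\frac{\lambda w_c^2}4\qquad(c\ge2).\tag{1}$$
Let $h$ be the number of senders with $r_c\le5$. These include all senders of norm at most $1$, so $h\ge2n/3$. For $c\le h$, we have $w_c\ge c/(5n)$. Thus
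$$W\ge\frac{h^2}{10n}\ge\frac n{23}.\tag{2}$$
The senders with $r_c\le\lambda/c$ form a possibly empty prefix $1,\dots,k$. Their weights are $c/\lambda$, so
$$k^2\le2\lambda W.\tag{3}$$

**The noise.** Put
$$S_c=\sum_{i\le c}w_i\big(\hat x_i(p_i)-x_i\big),\qquad V_c=\mathbb E\|S_c\|^2.$$
Then $W_cy_c=\sum_{i\le c}w_ix_i+S_c$. Each guess depends only on earlier rotations, so $S_c$ is a martingale with mean zero.

We claim that $V_c\le16\lambda W_c$ for $c\le h$. These senders have norm at most $9$. Part 3 of Lemma 2.1 gives $V_1\le w_1^2\lambda^2\le\lambda w_1$.

Now let $2\le c\le h$. Every $i\le c$ satisfies $\|x_i-y'\|\le r_c+9\tau\le2/w_c$, because $9\tau=\lambda/n$. Consequently,
$$\|x_c-y_{c-1}\|\le\frac4{w_c}+\frac{\|S_{c-1}\|}{W_{c-1}}.$$
Part 2 of Lemma 2.1, the induction hypothesis and (1) yield
$$V_c-V_{c-1}\le\lambda w_c\left(4+\frac{w_c\sqrt{V_{c-1}}}{W_{c-1}}\right)\le12\lambda w_c,$$
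which proves the claim.

For $c>h$, the guess is zero and $\|x_c\|\le r_c+4\le2r_c$. Hence $V_c-V_{c-1}\le4\Delta$. There are at most $n/3$ such senders, so (2) gives
$$V_n\le20\lambda W.\tag{4}$$

**The bias.** For $c>k$, we have $r_c>0$ and $w_c=1/r_c$. Since $y'$ minimizes $F'$ and each of the first $k$ distance functions is 1-Lipschitz,
$$\Big\|\sum_{c>k}w_c(x_c'-y')\Big\|\le k.\tag{5}$$
Also, $\|w_c(x'_c-y')\|\le1$ for every $c$. Define
$$v=\frac1W\Big(\sum_cw_c(x_c'-y')+S_n\Big).$$
By (3)–(5),
$$W\,\mathbb E\|v\|^2\le\frac{4k^2+V_n}W\le28\lambda.\tag{6}$$
By (2), the actual iterate satisfies
$$\|y_n-(y'+v)\|\le\frac\tau W\sum_cw_c(4+r_c)\le\tau\left(4+\frac nW\right)\le27\tau.\tag{7}$$

**The cost.** For $a\ne0$ and any $t$,
$$\|a-t\|\le\|a\|-\frac{\langle a,t\rangle}{\|a\|}+\frac{\|t\|^2}{2\|a\|}.$$
Apply this with $a=x'_c-y'$ for $c>k$, and use the triangle inequality for $c\le k$. By (5) and then (3),
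$$n\big(F'(y'+t)-F'(y')\big)\le2k\|t\|+\tfrac12W\|t\|^2\le2\lambda+\tfrac32W\|t\|^2.$$
The final projection is nonexpansive and fixes $y'$. Apply the last bound to the projection of $y'+v$, and use (6), (7) and the fact that $F'$ is 1-Lipschitz. This gives
$$\mathbb E[F'(\hat y)]-F'(y')\le44\lambda/n+27\tau=423\tau.$$

Finally, for every $y$,
$$\big|\|y-x_c\|-\|y-x_c'\|\big|\le2\tau\|y\|.$$
If $\|x_c\|\le2\|y\|$, this follows from the triangle inequality. Otherwise, the squared distances differ by at most $2\tau\|y\|\|x_c\|$, because $\|x_c\|=\|x'_c\|$, and the distances sum to at least $\|x_c\|$.

Both $\hat y$ and every minimizer of $F$ have norm at most $4$. Replacing $F'$ with $F$ therefore costs at most $16\tau$, for a total of $439\tau$. ∎

## C. The Planning Step

We prove Theorem 2.3. The output and every median have norm at most $4B$, so $F(\hat y)-F^*\le8B$ always. This settles the case $\tau>1/2$. Otherwise, $b\ge\min\{1,2/n\}$, and the assumption on $d$ ensures $bd\ge1$ and $d\ge\max\{12,n\}$.

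Let $\Gamma$ be the Gram matrix of $u_1,\dots,u_n$. Consider an *ideal* receiver that uses $\Gamma_{cc'}$ in place of the estimated inner products. Its matrix $G$ is independent of the rotations and satisfies $\Gamma\preceq G\preceq\Gamma+2n\kappa I$. Operator monotonicity of the square root gives
$$\|G^{1/2}-\Gamma^{1/2}\|_{op}\le\sqrt{2n\kappa}=\tau/2.$$
Write $[u_1\cdots u_n]=O\Gamma^{1/2}$, where $O:\mathbb R^n\to\mathbb R^d$ is a linear isometry. Column $c$ of $OG^{1/2}$ is within $\tau/2$ of $u_c$, and within $\tau$ after normalization. Rescaling these columns to the lengths $\|x_c\|$ gives an accurate model with exactly the computed distances $r_c$. Conditioning on $G$, Lemma 2.2 bounds the ideal receiver's expected excess cost by $439\tau B$.

We now compare the two receivers. The added noise plays the role of randomized rounding in replicable algorithms (Impagliazzo et al., 2022). With $\nu_c=\mathcal E_c(u_c)-u_c$, the error in an estimated inner product is
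$$\delta_{cc'}=\langle\nu_c,u_{c'}\rangle+\langle u_c,\nu_{c'}\rangle+\langle\nu_c,\nu_{c'}\rangle.$$
Independence and Lemma 2.1 give $\mathbb E[\delta_{cc'}^2]\le C(1+\Delta)^2/d$.

Given the rotations, the total variation distance between the real and ideal laws of $G$ is at most $\sum_{c<c'}|\delta_{cc'}|/(2\kappa)$. Its expectation is at most
$$\frac{Cn^3(1+\Delta)}{\tau^2\sqrt d}\le\tau,$$
where we used $\Delta\ge2^{-b}$ and the assumption on $d$. Both receivers apply the same function to $G$, the rotations and the messages. Their expected excess costs thus differ by at most $8\tau B$. ∎

## D. The Lower Bound

We prove Theorem 3.1, and may assume $\varepsilon>0$. For $\sigma\in(0,1]$, draw independent vectors
$$\mu\sim\mathcal N\big(0,(1-\sigma^2)I/d\big),\qquad g_c\sim\mathcal N(0,I/d),$$
and set $x_c=\mu+\sigma g_c$. Each $x_c$ has law $\mathcal N(0,I/d)$ for every $\sigma$. Thus $\mathbb E[F(0)]\le1$ and $\mathbb E[F(\hat y)-F^*]\le\varepsilon$.

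Let $T_c$ consist of the protocol's randomness and sender $c$'s norm and message. Define
$$Z_c=\mathbb E[g_c\mid T_c,\mu],\qquad\gamma(\sigma)=\frac1n\sum_c\mathbb E\|Z_c\|^2\in[0,1].$$
Given $\mu$ and the protocol's randomness, the pairs $(g_c,T_c)$ are independent. Bars denote averages over senders. All $o(1)$ terms refer to $d\to\infty$ and are uniform for $\sigma$ bounded away from zero.

### D.1. From the median to the mean

Put $a_c=g_c-\bar g$ and $\hat a_c=a_c/\|a_c\|$. The Gram matrix of the $a_c$ converges in probability to $I-\mathbf 1\mathbf 1^T/n$. Since $n\ge3$, there is a sequence $\delta=o(1)$ such that, with probability $1-o(1)$,
$$\|a_c\|\le1\ \ \forall c,\qquad\Big\|\frac1n\sum_c\hat a_c\Big\|\le\delta,\qquad\Big\|\frac1n\sum_c\hat a_c\hat a_c^T\Big\|_{op}\le\frac34,$$
and also $\|\bar g\|\le1$ and $\|\mu\|\le3/2$. Call this event $A$.

Splitting $v$ into components parallel and orthogonal to $a_c$ gives
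$$\|a_c-v\|\ge\|a_c\|-\langle\hat a_c,v\rangle+\frac{\|v\|^2-\langle\hat a_c,v\rangle^2}{2(\|a_c\|+\|v\|)}.$$
Average this for $\|v\|\le1$, and use convexity for larger $v$. On $A$, once $\delta\le1/16$,
$$F(\bar x+\sigma v)-F^*\ge F(\bar x+\sigma v)-F(\bar x)\ge\sigma\left(\tfrac1{16}\min\{\|v\|,1\}^2-\delta\right).\tag{8}$$

Let $\tilde y$ be either of the following projections of $\hat y$:

- onto the ball of radius $\sigma$ around $\mu$;
- onto the ball of radius $2$ around $0$, when $\sigma\in[1/4,1/2]$.

On $A$, either ball contains $\bar x$ and has diameter at most $16\sigma$. Writing $\hat y=\bar x+\sigma v$, we get $\|\tilde y-\bar x\|\le16\sigma\min\{\|v\|,1\}$. The fourth moment of $\|\tilde y-\bar x\|$ is bounded, so the complement of $A$ contributes $o(1)$ to its second moment. With $K=4096$, (8) implies
$$\mathbb E\|\tilde y-\bar x\|^2\le K\sigma\varepsilon+o(1).\tag{9}$$

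### D.2. The information in one message

We use the following identity of Guo et al. (2005), with information measured in nats. If $X$ has a finite second moment and $Y_s=\sqrt sX+\mathcal N(0,I)$ with independent noise, then
$$I(X;Y_s)=\frac12\int_0^s\mathbb E\|X-\mathbb E[X\mid Y_t]\|^2\,dt.$$

Take $X=\sqrt d\,x_c$. For $\sigma^2=1/(1+s)$, the pair $(x_c,\mathbb E[x_c\mid Y_s])$ has the law of $(x_c,\mu)$. Revealing $T_c$ therefore reduces the integrand by $d\sigma^2\,\mathbb E\|Z_c\|^2$. Apply the identity with and without conditioning on $T_c$, and subtract. For $s=a^{-2}-1$,
$$I(T_c;Y_s)=d\int_a^1\mathbb E\|Z_c\|^2\,\frac{d\sigma}\sigma.$$

The message contributes at most $(b+o(1))d\ln2$ to the left side. For the norm, compare the conditional law of $Y_s$ with its law given $\|x_c\|=1$. Convexity of relative entropy gives
$$I(\|x_c\|;Y_s)\le\frac{sd}2\,\mathbb E(\|x_c\|-1)^2\le s.$$
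Averaging over senders, for every fixed $a\in(0,1)$,
$$\int_a^1\gamma(\sigma)\frac{d\sigma}\sigma\le b\ln2+o(1).\tag{10}$$

### D.3. Budgets $b\ge1/2$

Use the projection around $\mu$. By conditional independence, any estimator of $\bar x$ from $\mu,T_1,\dots,T_n$ has mean squared error at least $\sigma^2(1-\gamma(\sigma))/n$. With $a=Kn\varepsilon$, (9) gives
$$\gamma(\sigma)\ge1-a/\sigma-o(1).$$
If $a<1$, substituting into (10) and letting $d\to\infty$ gives $b\ln2\ge\ln(1/a)-1$. Whether or not $a<1$, we conclude that
$$\varepsilon\ge\frac{2^{-b}}{3Kn}\ge\frac1{Cn(2^b-1)}.$$

### D.4. Budgets $b<1/2$

By (10), some $\sigma\in[1/4,1/2]$ has $\gamma=\gamma(\sigma)\le b+o(1)$. Use the projection around $0$, which depends only on $T=(T_1,\dots,T_n)$. The following is a Gaussian form of the van Trees argument used by Barnes et al. (2020).

The centered Gaussian vector
$$J=\frac1\sigma\sum_cg_c-\frac\mu{1-\sigma^2}$$
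is uncorrelated with every $x_c$, and hence independent of $T$. Let
$$J'=\mathbb E[J\mid T,\mu]=\frac1\sigma\sum_cZ_c-\frac\mu{1-\sigma^2}.$$
The $Z_c$ are uncorrelated with each other and with $\mu$. Therefore
$$\mathbb E\langle\tilde y,J'\rangle=0,\qquad\mathbb E\langle\bar x,J'\rangle=\gamma-1,\qquad\mathbb E\|J'\|^2=\frac{n\gamma}{\sigma^2}+\frac1{1-\sigma^2}.$$
By Cauchy–Schwarz,
$$\mathbb E\|\tilde y-\bar x\|^2\ge\frac{(1-\gamma)^2}{16n\gamma+2}\ge\frac1{64nb+8}-o(1).$$
Combining this with (9) and $2^b-1\ge b\ln2$ completes the proof. ∎

## E. Receivers That Only Reweight

We prove Proposition 4.1. Let $\omega=D/(1-D)$, so $4^{-b}\le\omega<1$. All inputs below equal $\pm x$ for a unit vector $x$, and hence $F(0)=1$.

Write $\hat x_c=\hat x_c(0)$. In probability,
$$\langle\hat x_c,x_c\rangle\to1,\qquad\langle\hat x_c,\hat x_{c'}\rangle\to\langle x_c,x_{c'}\rangle\ \ (c\ne c'),\qquad\|\hat x_c\|^2\to1+\omega.$$
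The first two limits follow from Lemma 2.1. For the third, $\|\hat x_c\|^2=\sum_iQ(\zeta_i)^2/(d\eta^2)$. Its variance vanishes by the covariance argument in Appendix A, and both $\eta$ and $\mathbb E[Q(\zeta)^2]$ tend to $1-D$.

**Part 1.** Let every input equal $x$, so the excess cost is $\|\hat y-x\|$. The Gram matrix of the decoded vectors tends to $\mathbf 1\mathbf 1^T+\omega I$. The squared distance from $x$ to their span therefore tends to
$$\frac\omega{n+\omega}\ge\frac{4^{-b}}{n+1}.$$

**Part 2.** Write $n=3\ell$. Give $x$ to $2\ell$ senders and $-x$ to the rest. Let $\hat y$ be a median of the decoded vectors and $t=\langle\hat y,x\rangle$. Then $F(\hat y)-F^*\ge(1-t)/3$, so we may assume $t\ge0$.

The following statements hold with probability $1-o(1)$. The decoded vectors have pairwise distances strictly between $\sqrt\omega$ and $3$. Since $\hat y$ lies in their convex hull, it is within distance $3$ of each, and $t\le1+o(1)$. At most one decoded vector lies within $\sqrt\omega/2$ of $\hat y$, and any such vector belongs to the majority.

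By optimality, the unit vectors from $\hat y$ toward all the other decoded vectors have a sum of norm at most $1$. Taking its component along $x$ gives
$$\frac{4\ell(1-t)}{\sqrt\omega}-\frac\ell3\ge-1-o(1).$$
Since $\ell\ge6$, we obtain $1-t\ge\sqrt\omega/24-o(1)$. The excess cost is therefore at least $2^{-b}/72-o(1)$. ∎
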